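# A SHORT PROOF OF THE STRONGLY POLYNOMIAL BOUND FOR A CLASS OF INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dung's Numbering Algorithm minimizes the largest column sum of an $m\times n$ zero-one matrix with prescribed row sums and forbidden cells. We give a short, self-contained proof of his theorem that it solves every feasible instance in $O(m^2n^2)$ arithmetic operations. Optimality is proved by copying some columns of a supposedly better solution into the final one and counting the ones of the resulting matrix.

*Key words:* Integer programming, semi-matching, double counting, strongly polynomial-time algorithm.

## 1 INTRODUCTION

Let $A=(a_{ij})$ be an $m\times n$ matrix of zeros and ones, and let $p_1,\dots,p_m$ be positive integers not exceeding $n$. We study the problem

$$(P)\qquad \max_{1\le j\le n}\ \sum_{i=1}^m x_{ij}\ \to\ \min \tag{1}$$

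subject to

$$\sum_{j=1}^n x_{ij}=p_i\quad\text{for all } i, \tag{2}$$

$$0\le x_{ij}\le a_{ij},\quad x_{ij}\in\mathbb Z\quad\text{for all } i,j. \tag{3}$$

One may think of student $i$ as taking $p_i$ subjects from a personal list, the aim being to keep the largest class small. A feasible solution exists exactly when $p_i\le\sum_j a_{ij}$ for every $i$. This condition can be tested in $O(mn)$ operations, and we assume it throughout.

The main theorem of Dung [3, Proposition 6] says that his Numbering Algorithm solves $(P)$ in $O(m^2n^2)$ operations. The difficulty lies in showing that the final solution is optimal. In [3] this is done by walking through the cells where two solutions differ. The walk yields either an improving path or one of two kinds of cycle. A cycle is cancelled, and the argument starts again.

Shorter arguments are known. The case $p_i=1$ is the semi-matching problem, studied by Harvey, Ladner, Lovász and Tamir [6]. If, in addition, every row of $A$ has two ones, then $(P)$ is a graph orientation problem. The algorithm is then that of Venkateswaran [9], whose correctness follows from a density bound (see also [1] and [8, Section 3]). Frank and Murota [5] treat a much wider class of problems through tight sets of supermodular functions.

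The closest work, and the simplest earlier argument for $(P)$ that we know, is due to Bokal, Brešar and Jerebic [2, Lemma 6 and the first part of the proof of Theorem 10]. They consider the columns reachable by alternating paths from a largest one. They derive a formula for the number of ones that these columns must contain, check that the current solution attains it, and apply the pigeonhole principle.

The proof below has the following features.

1. Optimality comes from counting the ones of a single matrix by rows and by columns. The walks and cycles of [3] are not needed, nor are the formula, the check of equality and the pigeonhole step of [2].
2. It concerns the algorithm of [3] itself, with any feasible starting solution and any choice of improving sequences, and it invokes no earlier result.
3. Each column is compared only with the same column of another solution. The argument therefore also applies to a maximum of nondecreasing functions of the column sums.

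Several ingredients are not ours. The algorithm and the terminology come from [3], and the count of iterations is essentially that of [3] and [9]. The use of the set reached by an unsuccessful search is classical [4], and so is the general idea of combining two solutions into a third [7]. Our contribution is the proof of Proposition 1. It rests on the same reachable set as the argument of [2], so the saving over that argument is one of steps and calculation, and is smaller than the saving over [3].

## 2 PRELIMINARY RESULTS

Let $x$ be a feasible solution, that is, a matrix satisfying (2) and (3). It contains exactly $p=\sum_i p_i$ ones. Write

$$t_j^x=\sum_{i=1}^m x_{ij},\qquad t^x=\max_{1\le j\le n}t_j^x,$$

and call $t_j^x$ the *load* of column $j$. The column is *full* when its load is $t^x$, and *deficient* when its load is at most $t^x-2$. A cell $(i,j)$ is *blue* when $x_{ij}>0$, and *white* when $x_{ij}<a_{ij}$. A *line* means a row or a column.

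**Numbering Procedure.** Give the number 0 to all full columns. Then apply the following rules, in any order, until neither applies.

- **(R)** An unnumbered row with a blue cell in a numbered column $j$ receives the number $j$.
- **(C)** An unnumbered column with a white cell in a numbered row $i$ receives the number $i$.

**Proposition 1.** *If the procedure, applied to a feasible solution $x$, numbers no deficient column, then $x$ is optimal.*

**Proof.** Suppose that $y$ is feasible and $t^y<t^x$. Let $z$ be obtained from $x$ by replacing each numbered column with the corresponding column of $y$.

*Count by rows.* By (C), a numbered row has $x_{ij}=a_{ij}\ge y_{ij}$ in every unnumbered column, so $z\ge y$ along that row. By (R), an unnumbered row has $x_{ij}=0$ in every numbered column, so $z\ge x$ along that row. Thus row $i$ of $z$ always has at least $p_i$ ones, and $z$ has at least $p$ ones.

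*Count by columns.* A replaced column $j$ is not deficient, so

$$t_j^y\le t^x-1\le t_j^x. \tag{4}$$

Hence no column gains ones in passing from $x$ to $z$. The full columns are among those replaced, and they lose ones. Thus $z$ has fewer than $p$ ones, a contradiction. □

Now suppose that some deficient column $j_0$ is numbered. Every nonzero number names a line that was numbered earlier. Following the numbers from $j_0$ therefore gives distinct lines

$$j_0,\ i_0,\ j_1,\ i_1,\ \dots,\ i_{k-1},\ j_k\qquad(k\ge1), \tag{5}$$

where column $j_k$ is full, each cell $(i_r,j_r)$ is white, and each cell $(i_r,j_{r+1})$ is blue. Call any sequence with these properties that starts at a deficient column an *improving sequence*.

**Transformation.** In each row $i_r$ of an improving sequence, move a one from column $j_{r+1}$ to column $j_r$.

Each one stays in its row and lands in a white cell, so the result is feasible. Each intermediate column gains a one and loses a one. The only changes of load are therefore that the deficient column $j_0$ rises by 1 and the full column $j_k$ falls by 1.

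## 3 THE STRONGLY POLYNOMIAL-TIME ALGORITHM FOR (P)

We restate the algorithm of [3].

**Numbering Algorithm**

**Step 1 (start).** Let $x$ be any feasible solution. For instance, keep the first $p_i$ ones in row $i$ of $A$, for each $i$, and put zeros elsewhere.

**Step 2 (test).** Compute the loads, and stop if no column is deficient. Otherwise run the Numbering Procedure, and stop if it numbers no deficient column.

**Step 3 (improvement).** Apply the Transformation to an improving sequence (5), and return to Step 2.

**Proposition 2.** *Step 3 is performed at most $mn$ times.*

**Proof.** A column is only ever raised to a load below the current maximum, so the maximum never increases. Consequently, once a full column $j$ has been lowered from load $t$, it never returns to load $t$. Each execution of Step 3 thus uses a different pair $(j,t)$ with $1\le j\le n$ and $1\le t\le m$. □

**Complexity of the algorithm**

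**Proposition 3 (the main theorem of [3]).** *For every feasible instance of $(P)$, the Numbering Algorithm finds an optimal solution in $O(m^2n^2)$ arithmetic operations. It is strongly polynomial.*

**Proof.** The solution stays feasible, and by Proposition 2 the algorithm stops after at most $mn+1$ executions of Step 2. Either stopping condition implies the hypothesis of Proposition 1, so the output is optimal.

Building the starting solution takes $O(mn)$ operations, as does computing the loads. The numbering is carried out by keeping a list of newly numbered lines and scanning each of them once, which inspects every cell at most twice. Tracing (5) and transforming $x$ take $O(m+n)$ operations. The total is $(mn+1)\cdot O(mn)=O(m^2n^2)$. All integers computed are $O(mn)$ in absolute value, so the algorithm is strongly polynomial. □

**Illustrative example.** Let $(p_1,p_2,p_3,p_4)=(2,1,1,2)$ and

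$$A=\begin{pmatrix}1&1&0\\1&1&0\\1&1&0\\1&1&1\end{pmatrix},\qquad 
x^1=\begin{pmatrix}1&1&0\\1&0&0\\1&0&0\\1&1&0\end{pmatrix},\qquad 
x^2=\begin{pmatrix}1&1&0\\1&0&0\\1&0&0\\0&1&1\end{pmatrix}.$$

Step 1 gives $x^1$, with loads $(4,2,0)$. Column 3, row 4 and column 1 form an improving sequence, which leads to $x^2$, with loads $(3,2,1)$. The procedure now numbers all rows and the first two columns, but not the deficient third column, and the algorithm stops.

To see Proposition 1 at work, copy the first two columns of any feasible $y$ into $x^2$. The count by rows gives at least 6 ones. If $t^y\le2$, the count by columns would give at most $2+2+1=5$. So the optimal value is 3.

The two extensions mentioned in the introduction of [3] follow in the same way.

**Remark 1.** Replace (1) by $F(x)=\max_j f_j(t_j^x)$, where the $f_j$ are nondecreasing functions on the nonnegative integers whose values can be computed and compared at unit cost. Call column $j$ full if $f_j(t_j^x)=F(x)$, and deficient if $f_j(t_j^x+1)<F(x)$.

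If $F(y)<F(x)$, monotonicity gives $t_j^y\le t_j^x$ for every column that is not deficient, with strict inequality for full columns. This takes the place of (4) in Proposition 1.

For Proposition 2, note that $F$ never increases. A column $j$ lowered from load $t$ had $f_j(t)$ equal to the value of $F$ at that moment. It is therefore never again deficient at load $t-1$, and cannot return to $t$. So Proposition 3 holds for $F$ with the same bound on the number of operations.

**Remark 2.** Let the $a_{ij}$ be arbitrary nonnegative integers, and keep the feasibility assumption. In Step 1, fill each row from the left up to its bounds until its sum is $p_i$. A cell may now be both blue and white. Proposition 1 and the Transformation remain valid when an entry $x_{ij}$ is counted as $x_{ij}$ ones.

In Proposition 2 the range of $t$ becomes $1\le t\le p$, which gives $O(mn^2p)$ operations in all. This is $O(m^2n^3)$ if the condition $p_i\le n$ is kept. We claim no strongly polynomial bound for unrestricted $p_i$.

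## References

[1] Y. Asahiro, E. Miyano, H. Ono and K. Zenmyo. *Graph orientation algorithms to minimize the maximum outdegree.* Internat. J. Found. Comput. Sci., 18 (2007), 197–215.

[2] D. Bokal, B. Brešar and J. Jerebic. *A generalization of Hungarian method and Hall's theorem with applications in wireless sensor networks.* Discrete Appl. Math., 160 (2012), 460–470. Statement numbers refer to arXiv:0911.1269.

[3] V.V.T. Dung. *A strongly polynomial-time algorithm for a class of integer programming problems.* East-West J. of Mathematics, 13, No. 1 (2011), 67–78.

[4] L.R. Ford and D.R. Fulkerson. *Flows in Networks.* Princeton University Press, Princeton, 1962.

[5] A. Frank and K. Murota. *Decreasing minimization on M-convex sets: background and structures.* arXiv:2007.09616.

[6] N.J.A. Harvey, R.E. Ladner, L. Lovász and T. Tamir. *Semi-matchings for bipartite graphs and load balancing.* J. Algorithms, 59 (2006), 53–78.

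[7] N.S. Mendelsohn and A.L. Dulmage. *Some generalizations of the problem of distinct representatives.* Canad. J. Math., 10 (1958), 230–241.

[8] H. Reinstädtler, C. Schulz and B. Uçar. *Engineering edge orientation algorithms.* arXiv:2404.13997.

[9] V. Venkateswaran. *Minimizing maximum indegree.* Discrete Appl. Math., 143 (2004), 374–378.
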